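\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\omin}{\omega_{\min}}

\title{A short proof of the index of invariance theorem\\
for a parameterized least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an invertible Hermitian matrix, real or complex. For
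$\omega>-\lambda_{\min}(A)$, let $x_{b,\omega}$ minimize
$\|(A+\omega I)^{-1/2}(Ax-b)\|_2$ over a translate of a subspace $\cS$.
Cambier and Sarkar (2020) proved that all the differences
$x_{b,\omega}-x_{b,\mu}$ lie in an explicit subspace $\cY$, independent of $b$,
whose dimension is the index of invariance $\dim(\cS+A\cS)-\dim(\cS)$. We give
a short proof of their full theorem, using only orthogonal projection. It rests
on the observation that every residual $b-Ax_{b,\omega}$ belongs to
$\cS^\perp+(A\cS)^\perp$, a space that involves neither $\omega$ nor $b$.
Reversing the argument shows that, for any fixed $\omega\neq\mu$, the
differences fill all of $\cY$ as $b$ varies. This answers two questions of
Cambier and Sarkar.
\end{abstract}

\noindent\textbf{Key words.} Parameterized least squares, index of invariance,
orthogonal projection, CG, MINRES.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A03, 47A15, 65F10.

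\section{Introduction}
\label{sec:intro}

In their work on the LSMB method, Hallman and Gu \cite{HG} met a special case
of the problem
\begin{equation}
\label{eq:problem}
x_{b,\omega}:=\argmin_{x\in\cT}\ \|(A+\omega I)^{-1/2}(Ax-b)\|_2 .
\end{equation}
For them, $Ax=b$ is the system of normal equations of a real least squares
problem of full column rank, $\cT$ is the Krylov subspace
$\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$, and $\omega\ge 0$. They found
that $x_{b,\omega}$ is always a convex combination of the LSQR and LSMR
iterates, that is, of the CG and MINRES iterates for $Ax=b$. In particular, the
solutions stay on one line as $\omega$ varies.

Cambier and Sarkar \cite{CS} extended this last fact to every invertible
Hermitian $A$ and every affine subspace $\cT=x_0+\cS$. The line becomes an
affine subspace of dimension $\dim(\cS+A\cS)-\dim(\cS)$, a number they named
the \emph{index of invariance} of $\cS$. It is at most $1$ for a Krylov
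subspace. Their proof \cite[Section~3]{CS}, the only one of the general theorem
that we know, brings $A$ to block tridiagonal form, inverts $A+\omega I$ by
Schur complements, and analyzes a coupled linear system for the difference of
two solutions. Separate arguments cover invariant $\cS$ and the case where
$\cS+A\cS$ is the whole space.

We instead compare \eqref{eq:problem} with the unweighted problem. This idea is
classical in statistics. If $X$ has full column rank, $\Sigma$ is positive
definite, and the columns of $Z$ form a basis of $\Img(X)^\perp$, then the
ordinary and generalized least squares estimators differ by
\begin{equation}
\label{eq:rao}
X^\dagger b-(X^*\Sigma^{-1}X)^{-1}X^*\Sigma^{-1}b
 =X^\dagger\Sigma Z\,(Z^*\Sigma Z)^{-1}Z^*b .
\end{equation}
This representation goes back to Rao \cite{Rao}. Kruskal \cite{Kruskal} showed,
without coordinates, that the two estimators agree for all $b$ exactly when
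$\Img(X)$ is invariant under $\Sigma$; see \cite{MPS} for the history. Our proof
does not invoke these results, but its first step is a coordinate-free form of
the mechanism behind \eqref{eq:rao}. What we add is the observation that, since
$X^\dagger Z=0$, a shift of $\Sigma$ by $\omega I$ does not change the factor
$X^\dagger\Sigma Z$, and that this accounts for the whole theorem of \cite{CS}.

\subsection{Contributions}

\begin{enumerate}[(i)]
\item We prove (Section~\ref{sec:proof}) the main theorem of \cite{CS},
including the exact dimension of its subspace $\cY$ and the formula for it. The
proof needs no block decomposition of $A$, no formula for $x_{b,\omega}$, and no
division into cases.
\item We show (Section~\ref{sec:tight}), under the same hypotheses, that for
each pair $\omega\ne\mu$ every vector of $\cY$ equals
$x_{b,\omega}-x_{b,\mu}$ for some $b$. This was obtained in \cite{CS} only
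under additional assumptions.
\end{enumerate}

\subsection{The main result}

The statement below is \cite[Theorem~1.1]{CS}.

\begin{theorem}[Cambier and Sarkar]
\label{thm:main}
Let $\F=\mathbb{R}$ or $\mathbb{C}$, let $A\in\F^{n\times n}$ be Hermitian and
invertible, and let $\cT=x_0+\cS$, where $x_0\in\F^n$ and $\cS\subseteq\F^n$ is
a subspace of dimension $p\ge1$. Put $\omin:=-\lambda_{\min}(A)$ and
$q:=\dim(\cS+A\cS)-p$. For $b\in\F^n$ and $\omega>\omin$, define
$x_{b,\omega}$ by \eqref{eq:problem}. Then $\F^n$ has a subspace $\cY$,
depending only on $A$ and $\cS$, with the following properties.
\begin{enumerate}[(i)]
\item $x_{b,\omega}-x_{b,\mu}\in\cY$ for all $b\in\F^n$ and all
$\omega,\mu>\omin$.
\item $\dim(\cY)=q$.
\item Suppose $q\ge1$. Let the columns of $V\in\F^{n\times p}$ be any
orthonormal basis of $\cS$, and let those of $V'\in\F^{n\times q}$ extend it to
any orthonormal basis of $\cS+A\cS$. Put $T:=V^*AV$, $B:=V'^*AV$ and
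$H^*:=\begin{bmatrix}T&B^*\end{bmatrix}$. Then
\[
\cY=\Img\bigl(V(H^*H)^{-1}B^*\bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes notation and recalls the normal equations.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof} and its converse in
Section~\ref{sec:tight}. Section~\ref{sec:open} lists what our argument leaves
open.

\section{Preliminaries}
\label{sec:prelim}

The hypotheses of Theorem~\ref{thm:main} are in force from now on.

\subsection{Definitions and notation}

We write $A_\omega:=A+\omega I$, which is positive definite for
$\omega>\omin$, and $\cN:=(A\cS)^\perp$. Since $A$ is Hermitian,
\begin{equation}
\label{eq:N}
s\in\cN\iff As\in\cS^\perp .
\end{equation}
Let $P$ be the orthogonal projector onto $A\cS$, and put $L:=A^{-1}P$. (Thus
$Lb$ is the unweighted least squares solution of $Ax=b$ over $\cS$.) Directly
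from the definition,
\begin{equation}
\label{eq:L}
\Img(L)=\cS,\qquad \Ker(L)=\cN,\qquad LAy=y\ \text{ for all }y\in\cS .
\end{equation}

\subsection{Characterizing the solution}

\begin{lemma}[Normal equations]
\label{lem:normal}
For $\omega>\omin$, the minimizer $x_{b,\omega}$ exists and is unique. A point
$x\in\cT$ equals $x_{b,\omega}$ if and only if $b-Ax\in A_\omega\cN$.
\end{lemma}

\begin{proof}
The invertible matrix $A_\omega^{-1/2}A$ maps $\cT$ bijectively onto an affine
subspace parallel to $A_\omega^{-1/2}A\cS$, and \eqref{eq:problem} asks for the
point of that affine subspace nearest to $A_\omega^{-1/2}b$. The nearest point
exists, is unique, and is characterized by
$A_\omega^{-1/2}(b-Ax)\perp A_\omega^{-1/2}A\cS$. This condition says that
$A_\omega^{-1}(b-Ax)\in\cN$.
\end{proof}

\section{Proof of the main result}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
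Define
\[
\cY:=L\,\cS^\perp ,
\]
which depends only on $A$ and $\cS$.

\smallskip
(i) Let $r_\omega:=b-Ax_{b,\omega}$. By Lemma~\ref{lem:normal},
\[
r_\omega=As+\omega s\qquad\text{for some }s\in\cN .
\]
Here $As\in\cS^\perp$ by \eqref{eq:N}, and $Ls=0$ by \eqref{eq:L}. Hence
$Lr_\omega\in\cY$, and likewise $Lr_\mu\in\cY$. As
$x_{b,\omega}-x_{b,\mu}\in\cS$, \eqref{eq:L} gives
\[
x_{b,\omega}-x_{b,\mu}=LA(x_{b,\omega}-x_{b,\mu})=Lr_\mu-Lr_\omega\in\cY .
\]

(ii) The kernel of $L$ on $\cS^\perp$ is
$\cS^\perp\cap\cN=(\cS+A\cS)^\perp$. Its orthogonal complement in $\cS^\perp$
is $\cS':=\cS^\perp\cap(\cS+A\cS)$, which has dimension $q$. So $L$ maps $\cS'$
bijectively onto $\cY$, and $\dim(\cY)=q$.

\smallskip
(iii) We have $\Img(V')=\cS'$, so $\cY=\Img(LV')$. The matrix
$H=\begin{bmatrix}V&V'\end{bmatrix}^*AV$ lists the coordinates of the columns
of $AV$ in an orthonormal basis of $\cS+A\cS$, so $H^*H=(AV)^*(AV)$. These
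columns form a basis of $A\cS$, whence $P=AV(H^*H)^{-1}V^*A$. Therefore
\[
LV'=V(H^*H)^{-1}V^*AV'=V(H^*H)^{-1}B^* . \qedhere
\]
\end{proof}

\section{Tightness of the bound}
\label{sec:tight}

Lemma~\ref{lem:normal} is an equivalence, so the proof of (i) can be run
backwards.

\begin{theorem}
\label{thm:tight}
Under the hypotheses of Theorem~\ref{thm:main}, for any distinct
$\omega,\mu>\omin$,
\[
\{x_{b,\omega}-x_{b,\mu}\mid b\in\F^n\}=\cY .
\]
\end{theorem}

\begin{proof}
One inclusion is Theorem~\ref{thm:main}(i). For the other, let
$y\in\cY\subseteq\cS$. Since $A$ is invertible, \eqref{eq:N} gives
$\cS^\perp=A\cN$, so $y=LAt$ for some $t\in\cN$. By \eqref{eq:L}, the vector
$u:=Ay-At$ satisfies $Lu=0$, so $u\in\cN$. Define two vectors of $\cN$ by
\[
s_\omega:=\frac{u-\mu t}{\mu-\omega},\qquad
s_\mu:=\frac{u-\omega t}{\mu-\omega}.
\]
Then $s_\mu-s_\omega=t$ and $\mu s_\mu-\omega s_\omega=u$, and hence
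$A_\mu s_\mu-A_\omega s_\omega=At+u=Ay$. With $b:=Ax_0+A_\mu s_\mu$ we get
\[
b-Ax_0=A_\mu s_\mu,\qquad b-A(x_0+y)=A_\omega s_\omega .
\]
Lemma~\ref{lem:normal} now shows that $x_{b,\mu}=x_0$ and
$x_{b,\omega}=x_0+y$.
\end{proof}

\begin{corollary}
\label{cor:X}
Under the hypotheses of Theorem~\ref{thm:main}, the space
\[
\cX:=\operatorname{span}\{x_{b,\omega}-x_{b,\mu}\mid b\in\F^n,\ \omega,\mu>\omin\}
\]
equals $\cY$. In particular, $\dim(\cX)=q$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:tight} with Theorem~\ref{thm:main}(i) and (ii).
\end{proof}

\begin{remark}
In \cite[Section~4]{CS}, the equality $\dim(\cX)=q$ is proved when $q\le1$,
when $T$ is invertible, and when $\Img(T)\cap\Img(B^*)=\{0\}$. The conclusion
of Theorem~\ref{thm:tight} is proved there for almost every pair $(\omega,\mu)$
when $T$ is invertible, for all distinct $\omega,\mu\ge0$ when $A$ is positive
definite, and for all distinct pairs when $q\le1$. Two questions in
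\cite[Section~6.1]{CS} ask whether $\dim(\cX)<q$ can occur, and when the
conclusion of Theorem~\ref{thm:tight} holds for all distinct pairs. The answers
are ``never'' and ``always''.
\end{remark}

\section{Open problems}
\label{sec:open}

Theorem~\ref{thm:tight} lets $b$ vary. For a fixed $b$, the affine hull of
$\{x_{b,\omega}\mid\omega>\omin\}$ may have dimension less than $q$, and an
example in \cite[Section~4.1]{CS} shows that this can happen for every $b$ at
once. We do not address the questions in \cite[Section~6]{CS} about which
dimensions then occur, or about the injectivity of
$\omega\mapsto x_{b,\omega}$ for almost every $b$.

\begin{thebibliography}{9}

\bibitem{CS}
L.~Cambier and R.~Sarkar,
\emph{The index of invariance and its implications for a parameterized least
squares problem}, arXiv:2008.11154, 2020.

\bibitem{HG}
E.~Hallman and M.~Gu,
\emph{LSMB: Minimizing the backward error for least-squares problems},
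SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1295--1317.

\bibitem{Kruskal}
W.~Kruskal,
\emph{When are Gauss--Markov and least squares estimators identical?
A coordinate-free approach}, Ann. Math. Statist., 39 (1968), pp.~70--75.

\bibitem{MPS}
A.~Markiewicz, S.~Puntanen, and G.~P.~H.~Styan,
\emph{The legend of the equality of OLSE and BLUE: highlighted by C.~R.~Rao in
1967}, in Methodology and Applications of Statistics, B.~C.~Arnold,
N.~Balakrishnan, and C.~A.~Coelho, eds., Springer, Cham, 2021, pp.~51--76.

\bibitem{Rao}
C.~R.~Rao,
\emph{Least squares theory using an estimated dispersion matrix and its
application to measurement of signals}, in Proceedings of the Fifth Berkeley
Symposium on Mathematical Statistics and Probability, Vol.~1, University of
California Press, Berkeley, 1967, pp.~355--372.

\end{thebibliography}

\end{document}
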